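# Intersection Collision Avoidance under Uncertainty: Exact Job-shop Scheduling for First-order Vehicles, and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safety verification at an intersection with multiple conflict areas. Ahn and Del Vecchio showed that, for first-order vehicles without uncertainty, verification is equivalent to job-shop scheduling and to a mixed-integer linear program (MILP). We extend this equivalence to feedback control of first-order vehicles with positive speeds, bounded additive disturbances, and bounded measurement noise. If no vehicle has a disturbance range wider than its input range, one MILP with one binary variable per conflicting pair of operations decides safety exactly. Without this condition, safety is equivalent to the feasibility of an infinite sequence of MILPs. The condition is sharp. If one vehicle violates it, even by an arbitrarily small amount, exact verification can be undecidable, with a fixed arrangement of conflict areas and no measurement noise. We also give a non-blocking supervisor that is least restrictive up to a margin proportional to its time step.

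## 1. Introduction

About a quarter of road deaths in the United States occur at or near intersections, according to the figures quoted in [1]. A supervisor can prevent such crashes by overriding the drivers when a collision is about to become unavoidable. To intervene no earlier than necessary, it must solve the *verification problem*: can collisions still be avoided from a given state?

Colombo and Del Vecchio [2] translated verification at a single conflict area into scheduling. For multiple conflict areas, Ahn and Del Vecchio [1, Theorems 1 and 2] gave a job-shop formulation, which becomes an exact MILP for first-order dynamics. They left disturbances, measurement noise, and unequipped vehicles as future work. Later work treats second-order dynamics by upper and lower bounds [3], by abstraction [4], or in discrete time with enlarged collision regions [5].

The closest exact results under uncertainty are those of Bruni et al. [6] and Ahn et al. [7]. They allow richer dynamics than we do, but only one conflict area. They also ask for one input signal that is safe for all disturbances. This open-loop test ignores future measurements, so it can reject states from which feedback avoids every collision (Example 1). Exact feedback results are available for two vehicles [8].

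In this paper, we solve the feedback problem for the first-order model of [1], with any number of vehicles and conflict areas. Call a vehicle *governed* if its disturbance range is no wider than its input range. An unequipped vehicle with uncertain speed is not governed. We prove the following.

- Verification is equivalent to a sequence of job-shop problems, each of which is an MILP (Theorem 1).
- If all vehicles are governed, one MILP with the same structure as that of [1] suffices (Theorem 2). The first-order result of [1] is the case of zero uncertainty.
- With one ungoverned vehicle, verification is undecidable (Theorem 4). Hence no computable translation into a single MILP can cover this case.

The first two results use classical ideas: nonanticipative strategies [9], Pontryagin's subtraction of the disturbance set from the input set [10], control with a guide [11], and scenario trees [12]. The third encodes a counter machine at geometrically shrinking scales, an idea also used for time-bounded hybrid automata [13]. Undecidability is known as well for multi-mode systems with polyhedral obstacles [14] and for Minkowski games [15]. Our model is much more restricted than these. Each vehicle moves forward and crosses each area once, the only constraints are pairwise exclusions, and the opponent chooses a single speed. By comparison, dynamic controllability of disjunctive temporal networks, where only the occurrence of events is observed, is in PSPACE [16].

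Sections 2 and 3 give the model and the problems. Section 4 solves them, Section 5 proves undecidability, and Section 6 concludes.

## 2. System Definition

Vehicle $j$ has position $y_j$ along a fixed path and measured position $\tilde y_j$, where

$$\dot y_j=u_j+d_j,\qquad \tilde y_j=y_j+e_j. \tag{1}$$

The input $u_j\in[u_{j,min},u_{j,max}]$ and the disturbance $d_j\in[d_{j,min},d_{j,max}]$ are measurable signals. The noise is any signal with $|e_j|\le\eta_j$. Speeds are positive: $u_{j,min}+d_{j,min}>0$. Let $V:=\max_j(u_{j,max}+d_{j,max})$. An unequipped vehicle has input set $\{0\}$, and $d_j$ is its speed.

Define

$$\lambda_j:=u_{j,min}+d_{j,max},\qquad \mu_j:=u_{j,max}+d_{j,min},$$

and let $a_j:=\min(\lambda_j,\mu_j)$ and $b_j:=\max(\lambda_j,\mu_j)$. The minimum input guarantees $\dot y_j\le\lambda_j$, and the maximum input guarantees $\dot y_j\ge\mu_j$. Vehicle $j$ is *governed* if $\lambda_j\le\mu_j$, that is, if

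$$d_{j,max}-d_{j,min}\le u_{j,max}-u_{j,min}. \tag{2}$$

A map between signals is *causal* if, for every $t$, arguments that agree on $[0,t]$ have images that agree on $[0,t]$. The supervisor knows its own input, so its information is the signal

$$\mathbf o(t):=\tilde{\mathbf y}(t)-\int_0^t\mathbf u=\mathbf y(0)+\int_0^t\mathbf d+\mathbf e(t).$$

A *feedback law* is a causal map from $\mathbf o$ to the integrated input $\int_0^{\cdot}\mathbf u$. A *sampled-data law* with period $h$ is the special case in which the input is constant on each step $[kh,(k+1)h)$ and depends only on $\tilde{\mathbf y}(0),\tilde{\mathbf y}(h),\dots,\tilde{\mathbf y}(kh)$.

## 3. Problem Statement

As in [1], operation $(i,j)\in\mathcal N$ is the crossing of conflict area $i$ by vehicle $j$. The area occupies the interval $(\alpha_{ij},\beta_{ij})$ of that vehicle's path. The set $\mathcal D$ of disjunctive arcs $(i,j)\leftrightarrow(i,j')$ lists the pairs of operations that must not overlap. Pairs of unequipped vehicles may be included in $\mathcal D$ or left out.

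For a vector of margins $\mathbf r$, let $B[\mathbf r]$ be the set of $\mathbf y$ such that, for some arc $(i,j)\leftrightarrow(i,j')$,

$$y_j\in(\alpha_{ij}-r_j,\ \beta_{ij}+r_j)\quad\text{and}\quad y_{j'}\in(\alpha_{ij'}-r_{j'},\ \beta_{ij'}+r_{j'}).$$

A scalar margin applies to every vehicle. The *bad set* is $B:=B[0]$. Notice that

$$\mathbf y\notin B[\mathbf r]\ \text{ and }\ |y_j'-y_j|\le s_j\text{ for all }j\quad\Longrightarrow\quad \mathbf y'\notin B[\mathbf r-\mathbf s]. \tag{3}$$

**Problem 1 (Verification).** Given the measurement $\tilde{\mathbf y}(0)=\mathbf x$, decide whether some feedback law keeps $\mathbf y(t)\notin B$ for all $t\ge0$, for all initial positions, disturbances, and noises consistent with this measurement.

Without uncertainty, this is Problem 1 of [1] for first-order dynamics.

The supervisor runs with time step $\tau$. At time $k\tau$, it forms the prediction $\hat{\mathbf x}^k:=\tilde{\mathbf y}(k\tau)+\tau(\mathbf u^k_{driver}+\bar{\mathbf d})$, where $\bar{\mathbf d}$ is a fixed admissible disturbance value.

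**Problem 2 (Supervisor-design).** Given a margin $\delta$, find a supervisor with the following properties.

- *Spec 1.* It overrides at time $k\tau$ only if Problem 1, with $B[\delta]$ in place of $B$, has answer *no* at $\hat{\mathbf x}^k$.
- *Spec 2.* It has an input to return at every step, and $\mathbf y(t)\notin B$ for all $t\geq 0$.

## 4. Problem Solution

We first introduce a game without noise in which each vehicle belongs to one player. We then relate Problem 1 to this game and to job-shop scheduling, and finally construct the supervisor.

### 4.1 The reduced game

**Definition 1.** In the *reduced game*, vehicle $j$ follows a Lipschitz trajectory $z_j$ with $z_j(0)=x_j$ and $\dot z_j\in[a_j,b_j]$. An opponent chooses the trajectories of the ungoverned vehicles. A *strategy* is a causal map from these to the trajectories of the governed vehicles. It is *winning* if $\mathbf z(t)\notin B[\boldsymbol\eta]$ for all $t$ in every play.

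**Lemma 1.** *If for each $\varepsilon>0$ some feedback law always keeps $\mathbf y$ outside $B[-\varepsilon]$, then Problem 1 has answer yes. If for each $\varepsilon>0$ some strategy always keeps $\mathbf z$ outside $B[\boldsymbol\eta-\varepsilon]$, then a winning strategy exists.*

*Proof.* In both cases we consider maps from a fixed set into a set of Lipschitz functions with a given initial value and slopes in given compact intervals. The latter set is compact under locally uniform convergence, by the Arzelà–Ascoli theorem. By Tychonoff's theorem, the set of all such maps is compact in the product topology.

Causality is a closed condition, and so is avoiding a given open set in every play. The maps that work for $\varepsilon$ thus form nonempty compact sets, which shrink as $\varepsilon\downarrow0$. A map in their intersection avoids the union of the open sets. This union is $B$ in the first case and $B[\boldsymbol\eta]$ in the second. ∎

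### 4.2 Solution of Problem 1

#### 4.2.1 Job-shop scheduling

Fix $\mathbf x$, margins $\mathbf r\ge0$, and a step $h>0$. Discard the operations with $\beta_{ij}+r_j\le x_j$, together with their arcs. Each remaining operation has *entry point* $\max(\alpha_{ij}-r_j,x_j)$ and *exit point* $\beta_{ij}+r_j$. Let $K\geq 0$ be the least integer such that, for every $j$, no exit point of vehicle $j$ exceeds $x_j+a_jKh$.

**Definition 2.** A *scenario* $\omega$ assigns to each ungoverned vehicle $j$ one of the speeds $a_j,b_j$ on each of the first $K$ steps. Two time–position pairs $(t,s)$ and $(t',s')$ are *compatible* for vehicle $j$ if $s'-s$ lies between $a_j(t'-t)$ and $b_j(t'-t)$.

When $s\le s'$, compatibility means

$$\frac{s'-s}{b_j}\le t'-t\le\frac{s'-s}{a_j}. \tag{4}$$

A schedule gives entry times $T^\omega_{ij}$ and exit times $P^\omega_{ij}$ in each scenario. The *events* of vehicle $j$ are $(0,x_j)$ and the pairs formed by these times with the corresponding points.

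**Problem 3 (Job-shop scheduling $J(\mathbf x,\mathbf r,h)$).** Decide whether there are times $T^\omega_{ij},P^\omega_{ij}$, and positions $Y^\omega_{jk}$ for governed $j$ and $0\le k\le K$, satisfying the following constraints in every scenario.

- **A.** For a governed vehicle, events that are consecutive in position satisfy (4). For an ungoverned vehicle, the times are those determined by $\omega$.
- **B.** For each arc $(i,j)\leftrightarrow(i,j')$, either $P^\omega_{ij}\le T^\omega_{ij'}$ or $P^\omega_{ij'}\le T^\omega_{ij}$.
- **C.** We have $Y^\omega_{j0}=x_j$ and $a_jh\le Y^\omega_{j,k+1}-Y^\omega_{jk}\le b_jh$. Each $(kh,Y^\omega_{jk})$ is compatible with each event of vehicle $j$. Also, $Y^\omega_{jk}=Y^{\omega'}_{jk}$ whenever $\omega$ and $\omega'$ agree on the first $k$ steps.

The next lemma turns a schedule into a controller for the uncertain system.

**Lemma 2.** *Let $s\ge0$, and let $J(\mathbf x,\boldsymbol\eta+s,h)$ be feasible. Then some sampled-data law with period $h$ keeps $\mathbf y$ outside $B[s-2Vh]$ for all disturbances and noises, provided that $|y_j(0)-x_j|\le\eta_j+Vh$ for all $j$.*

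*Proof.* Compatibility is comparability in the partial order defined by the cone $\{(t,y):t\ge0,\ a_jt\le y\le b_jt\}$. By A and C, the events of a governed vehicle and its points $(kh,Y^\omega_{jk})$ therefore form a chain. Linear interpolation gives a trajectory through all of them with speed in $[a_j,b_j]$. Together with the ungoverned trajectories of $\omega$, this defines $\mathbf z^\omega$ on $[0,Kh]$. By B, it avoids $B[\boldsymbol\eta+s]$.

The law maintains a guide $\mathbf z$ with $\mathbf z(0)=\mathbf x$. On step $k$, it applies $u_{j,min}$ if $\tilde y_j(kh)>z_j(kh)$, and $u_{j,max}$ otherwise. The guide of an ungoverned vehicle moves at speed $\lambda_j$ in the first case and $\mu_j$ in the second. These choices build a scenario $\omega$ whose first $k+1$ steps are known at time $kh$. By C, the position $Y^\omega_{j,k+1}$ is then also known, and the guide of a governed vehicle moves to it at constant speed. After time $Kh$, governed guides move at speed $a_j$.

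For both kinds of vehicle, $\dot y_j\le\lambda_j\le\dot z_j$ in the first case, and $\dot y_j\ge\mu_j\ge\dot z_j$ in the second. If $y_j-z_j>\eta_j$ at the start of a step, the first case applies, so $y_j-z_j$ does not increase during the step. Otherwise it stays at most $\eta_j+Vh$ during the step. The lower bound is symmetric. Hence $|y_j-z_j|\le\eta_j+Vh$ at all times.

The trajectories $\mathbf z$ and $\mathbf z^\omega$ agree at multiples of $h$, so their coordinates differ by at most $Vh$ on $[0,Kh]$. After time $Kh$, the guide is past all exit points and avoids $B[\boldsymbol\eta+s]$ itself. The claim follows from (3). ∎

**Theorem 1.** *For the dynamics (1), the following are equivalent.*

- *(a) Problem 1 has answer yes at $\mathbf x$.*
- *(b) The reduced game has a winning strategy.*
- *(c) $J(\mathbf x,\boldsymbol\eta,h)$ is feasible for $h=1,\frac12,\frac13,\dots$*
- *(d) For each $\varepsilon>0$, some sampled-data law always keeps $\mathbf y$ outside $B[-\varepsilon]$.*

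*When these hold, $J(\mathbf x,\boldsymbol\eta,h)$ is feasible for every $h>0$.*

*Proof.* (a)⇒(b). Take a safe feedback law and $h>0$. Given the opponent's trajectories, we feed the law the signal $\mathbf o=\mathbf x+\int\mathbf d$, with $\mathbf d$ defined as follows. Writing $\mathbf u$ for the input that the law returns, set

$$v_j:=\begin{cases}\max(\lambda_j,\ u_j+d_{j,min})&\text{if $j$ is governed},\\ \dot z_j&\text{otherwise}.\end{cases}$$

In both cases, $v_j\in[a_j,b_j]$ and $v_j-u_j\in[d_{j,min},d_{j,max}]$. Let $d_j=d_{j,min}$ on $[0,h)$, and let $d_j(t)=v_j(t-h)-u_j(t-h)$ afterwards. By causality, this defines $\mathbf d$ and $\mathbf u$ one step at a time. Setting $z_j:=x_j+\int v_j$ for governed $j$ gives a strategy.

Let $\boldsymbol\xi:=\mathbf x+\int(\mathbf u+\mathbf d)$. For every constant admissible noise $\mathbf e$, the initial position $\mathbf x-\mathbf e$ produces the same signal $\mathbf o$ and the trajectory $\boldsymbol\xi-\mathbf e$. All these trajectories avoid $B$, so $\boldsymbol\xi$ avoids $B[\boldsymbol\eta]$.

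We have $\xi_j(t)-z_j(t)=\int_0^td_j-\int_0^t(v_j-u_j)$. After cancellation, this is a difference of two integrals over intervals of length $\min(t,h)$, with integrands in $[d_{j,min},d_{j,max}]$. Its absolute value is at most $Vh$. Thus the strategy avoids $B[\boldsymbol\eta-Vh]$. Since $h$ is arbitrary, Lemma 1 gives (b).

(b)⇒(c). For any $h>0$, play the winning strategy against each scenario, continued at the speeds $a_j$. Read off the entry times, the exit times, and the positions at multiples of $h$. The speed bounds give A and the motion constraints in C, safety gives B, and causality gives the equalities between scenarios.

(c)⇒(d) is Lemma 2 with $s=0$ and $2Vh\le\varepsilon$. Finally, (d)⇒(a) is Lemma 1. ∎

#### 4.2.2 Mixed-integer programming

All variables of Problem 3 are bounded. Each constraint is linear or is a disjunction of two linear systems. One binary variable per disjunction, with the big-$M$ method, therefore turns Problem 3 into an MILP. With $n_u$ ungoverned vehicles, it has $2^{n_uK}$ scenarios. When $n_u=0$, the sequence in Theorem 1 collapses.

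**Theorem 2.** *Suppose that every vehicle satisfies (2). Then Problem 1 has answer yes if and only if Constraints A and B, with $\mathbf r=\boldsymbol\eta$ and a single scenario, are feasible. This is an MILP with at most $2|\mathcal N|$ continuous variables, at most $|\mathcal D|$ binary variables, and $O(|\mathcal N|+|\mathcal D|)$ constraints.*

*Proof.* There is only one scenario. Given a solution of A and B, interpolate the events of each vehicle, continue at speed $a_j$, and let $Y_{jk}$ be the position at time $kh$. This satisfies C. Thus, for every $h$, the problem $J(\mathbf x,\boldsymbol\eta,h)$ is feasible exactly when A and B are. Now apply Theorem 1. ∎

**Example 1.** Three vehicles start at $0$ and share the area $(60,68)$. Let $u_j\in[2,5]$, $d_j\in[-1,1]$, and $\eta_j=0$, so that $[a_j,b_j]=[3,4]$. The entry and exit times $(15,17)$, $(17,19)$, $(20,22)$ satisfy A and B. The state is therefore safe under feedback.

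No open-loop input is safe. For a fixed input, the possible positions of a vehicle at time $t$ form an interval of length $2t$. The period during which it may be in the area starts by time $20$ and ends no earlier than time $17$. The three periods must be disjoint, so the middle one lies in $[17,20]$. The corresponding vehicle may then be at or behind position $26$ at time $17$, and at or behind $38$ at time $20$. Its period cannot have ended by then.

### 4.3 Solution of Problem 2

**Algorithm 1.** Initially, solve $J(\tilde{\mathbf y}(0),\boldsymbol\eta+2V\tau,\tau)$ and store the law of Lemma 2. At each time $k\tau$:

1. Solve $J(\hat{\mathbf x}^k,\boldsymbol\eta+2V\tau,\tau)$.
2. If it is feasible, return $\mathbf u^k_{driver}$. Replace the stored law by the law of Lemma 2 for this solution, starting at time $(k+1)\tau$.
3. Otherwise, execute the next step of the stored law.

**Theorem 3.** *If its initial problem is feasible, Algorithm 1 solves Problem 2 with $\delta=2V\tau$.*

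*Proof.* Spec 1 follows from Theorem 1, applied to the areas enlarged by $\delta$.

For Spec 2, we show by induction that following the stored law from time $k\tau$ onwards avoids $B$. This holds for $k=0$ by Lemma 2, and line 3 preserves it.

In line 2, both $\hat x^k_j-\tilde y_j(k\tau)$ and $y_j(t)-y_j(k\tau)$ lie in $[0,V\tau]$ throughout the step. Hence $|y_j(t)-\hat x_j^k|\le\eta_j+V\tau$. Feasibility implies $\hat{\mathbf x}^k\notin B[\boldsymbol\eta+2V\tau]$, so no collision occurs during the step, by (3). At its end, the hypothesis of Lemma 2 holds for the new law. ∎

## 5. Undecidability Results

We now show that Theorem 2 cannot be extended to even one ungoverned vehicle.

**Theorem 4.** *Fix rationals $0<a<b$. There is an intersection with rational data, in which each conflict area is shared by exactly two vehicles and the areas on each path are disjoint, with the following property. Let $\boldsymbol\eta=0$, let $[a_j,b_j]=[a,b]$ for all $j$, and let vehicle $0$ be the only ungoverned vehicle. Then the set of rational $\mathbf x$ at which Problem 1 has answer yes is $\Pi^0_1$-complete. In particular, it is undecidable.*

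The theorem applies to undisturbed single integrators with speeds in $[1,2]$, of which one is unequipped. It also applies, for any rational $0<\varepsilon<1$, when all inputs lie in $[2,4]$, with $|d_0|\le1+\varepsilon$ and $|d_j|\le1-\varepsilon$ for $j\ne0$. Thus an arbitrarily small violation of (2) is enough.

By Theorem 1, we may work in the reduced game. Rescale lengths so that speeds lie in $[1,\kappa]$, where $\kappa=b/a$. A vehicle *sprints* at speed $\kappa$ and *crawls* at speed $1$.

**Definition 3.** In a *timing game*, vehicles start in $[-1,1]$ and only vehicle $0$ is ungoverned. Each vehicle has finitely many *marks*, which are rational positions that are at least $2$ and at least $2$ apart. The *passage times* are the times at which marks are reached, together with the constant $0$. A *condition* is a formula built with "and" and "or" from non-strict rational linear inequalities in the passage times. It is *enforceable* if some strategy makes it true in every play.

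We encode a counter machine in a timing game, and then replace the condition by conflict areas.

### 5.1 Simulation of a counter machine

We use Minsky's theorem [17]: there is a fixed two-counter machine whose halting problem, with the initial counter values as input, is $\Sigma^0_1$-complete. Each instruction halts, increments a counter, or branches on whether a counter is zero and decrements it if not. By prefixing an increment and a decrement, we may assume that every run has at least three configurations.

**Lemma 3.** *There is a fixed timing game, with rational initial positions computable from the input of the machine, whose condition is enforceable if and only if the run is infinite.*

*Proof.* **Codes.** Number the instructions $1,\dots,I$ and let $\rho=1/128$. If configuration $k\geq 0$ of the run is $(\ell,n_1,n_2)$, its code is

$$c_k:=\sigma_k\,(1,\ \ell/I,\ 2^{-n_1},\ 2^{-n_2}),\qquad \sigma_k:=\rho^k.$$

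Write $\sigma(c)$ for the first coordinate of $c\in\mathbb R^4$. For each branch $\ell\to\ell'$ of a non-halting instruction, take the closed polyhedral cone of pairs

$$c=(\sigma,\sigma\ell/I,\xi_1,\xi_2),\qquad c'=\rho\,(\sigma,\sigma\ell'/I,\xi_1',\xi_2'),\qquad\sigma\ge0.$$

Here the counter concerned satisfies $\xi'=\xi/2$ for an increment, $\xi'=\xi=\sigma$ for a zero branch, and $\xi'=2\xi\le\sigma$ for a decrement. The other counter satisfies $\xi'=\xi$. Let $G$ be the union of these cones. Then $(c_k,c')\in G$ exactly when $c_{k+1}$ exists and equals $c'$.

A *plan at level $s$* is a triple $(i,c,c')$ with $i\in\mathbb Z_3$, $(c,c')\in G$, and $\sigma(c')\le s\le\sigma(c)$. Let $\iota(c):=(c,-c)\in\mathbb R^8$. Vectors are compared coordinatewise, so $\iota(c)\le\iota(\tilde c)$ implies $c=\tilde c$.

**Vehicles.** Vehicle $0$ starts at $0$ and reaches its mark $M:=1+\kappa$ at time $\theta\le M$. Define two nonincreasing clocks,

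$$p(t):=1-\frac{\kappa t-z_0(t)}{\kappa-1},\qquad q(t):=1-\frac{z_0(t)-t}{\kappa-1}.$$

When vehicle $0$ sprints, $p$ is constant and $q$ falls at rate $1$. When it crawls, the roles are reversed. Also, $p+\kappa q=M-z_0$, and $p(\theta)$ and $q(\theta)$ are affine in $\theta$.

Take $26$ governed vehicles. Fix a rational $\gamma\ge1$ with $C:=\gamma(\kappa-1)\ge2^{11}$, and let $w_j:=\gamma(z_0-z_j)$. The speed bounds on vehicle $j$ are equivalent to

$$C\dot p\le\dot w_j\le-C\dot q. \tag{5}$$

Give each of these vehicles the mark $M':=\kappa M+2$, which it reaches at a time $T_j>\theta$. The quantities

$$w_j^-:=\gamma\big(M-M'+T_j-\theta\big),\qquad w_j^+:=\gamma\big(M-M'+\kappa(T_j-\theta)\big)$$

are affine in the passage times and satisfy $w_j^-\le w_j(\theta)\le w_j^+$. The first inequality is an equality if vehicle $j$ crawls after $\theta$, and the second if it sprints.

Split $\mathbf w=(g,g',R_0,R_1,R_2)$ into two scalars and three registers in $\mathbb R^8$, indexed modulo $3$. Choose the initial positions so that $g=-1$, $g'=1$, and $R_i=\iota(c_i)$ for $i=0,1,2$. They lie in $[-1,1]$.

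**Condition.** Define two predicates.

- $\mathrm{Up}(\mathbf w,p)$ holds if $g\le-4p$. It also holds if $g'\le p$ and some plan at level $p$ has $R_i\le\iota(c)$ and $R_{i+1}\le\iota(c')$.
- $\mathrm{Low}(\mathbf w,q)$ holds if $g'\ge4q$. It also holds if $g\ge-q$ and some plan at level $q$ has $R_i\ge\iota(c)$ and $R_{i+1}\ge\iota(c')$.

We call these the first and second alternatives; there are no others. Projections of rational polyhedra are rational polyhedra, so each predicate defines a finite union of closed rational polyhedra. The condition of the game is

$$\big[\,p(\theta)\le0\ \text{ or }\ \mathrm{Up}(\mathbf w^+,p(\theta))\,\big]\quad\text{and}\quad\big[\,q(\theta)\le0\ \text{ or }\ \mathrm{Low}(\mathbf w^-,q(\theta))\,\big]. \tag{6}$$

**If (6) is enforceable, the run is infinite.** Fix an enforcing strategy and let $s_k:=2^{-k}$. In play $0$, vehicle $0$ sprints forever. Play $k+1$ follows play $k$ until the falling clock reaches $s_{k+1}$, and then uses the other extreme speed forever. Both clocks are positive at the switch, so the switch precedes $\theta$.

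For even $k$, play $k$ has $p(\theta)=s_k$. Let $W_k$ be its vector $\mathbf w^+$, so that $\mathrm{Up}(W_k,s_k)$ holds. For odd $k$, it has $q(\theta)=s_k$. Let $W_k$ be its vector $\mathbf w^-$, so that $\mathrm{Low}(W_k,s_k)$ holds.

By (5), $\mathbf w$ cannot decrease while vehicle $0$ sprints, and cannot increase while it crawls. By causality, consecutive plays have the same $\mathbf w$ when they separate. Therefore

$$\mathbf w(0)\le W_0,\qquad W_k\le W_{k\pm1}\quad\text{for odd }k. \tag{7}$$

We show by induction that each $W_k$ satisfies the second alternative of its predicate, with a plan whose code $c$ belongs to the run. For $k=0$, we have $g(W_0)\ge-1$, so the first alternative fails. The plan then satisfies $\iota(c_i)\le\iota(c)$ by (7), so $c=c_i$.

Suppose that the claim holds for $k$, with plan $(i,c,c')$. By (7),

$$g'(W_{k+1})\le s_k<4s_{k+1}\ \text{ for even }k,\qquad g(W_{k+1})\ge-s_k>-4s_{k+1}\ \text{ for odd }k.$$

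Thus $W_{k+1}$ satisfies its second alternative, with some plan $(\tilde\imath,\tilde c,\tilde c')$. Each plan uses two of the three registers. By (7), the plans assign the same code to any register that they share. There are three cases.

- If $\tilde\imath=i$, then $\tilde c=c$.
- If $\tilde\imath=i+1$, then $\tilde c=c'$, which is the successor of $c$ in the run.
- If $\tilde\imath=i-1$, then $\tilde c'=c$. This gives $s_k\le\sigma(c)=\sigma(\tilde c')\le s_{k+1}$, which is false.

This proves the claim. For every $k$, the run therefore contains a code with $\rho\,\sigma(c)\le2^{-k}$, so it is infinite.

**If the run is infinite, (6) is enforceable.** Split $\iota(c_{k+3})-\iota(c_k)=\Delta_k^+-\Delta_k^-$ into positive and negative parts. Their entries are at most $\sigma_k$. Let $\chi_k(s)$ equal $0$ for $s\ge\sigma_{k+1}/8$, equal $1$ for $s\le\sigma_{k+1}/16=8\sigma_{k+2}$, and be affine in between.

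Let $t_1$ be the first time at which $0<p/8<q<8p$ fails. Since $p+\kappa q=0$ at time $\theta$, we have $t_1\le\theta$. Until $t_1$, the strategy keeps

$$g=-q,\qquad g'=p,\qquad R_i=\iota(c_i)+\sum_{k\equiv i\ (\mathrm{mod}\ 3)}\big(\chi_k(q)\Delta_k^+-\chi_k(p)\Delta_k^-\big).$$

The functions $\chi_k$ vary on disjoint intervals, with slopes $-2^{11}/\sigma_k$. Each coordinate of $\mathbf w$ is thus the sum of a nonincreasing function of $q$ and a nondecreasing function of $p$, both $C$-Lipschitz. Hence (5) holds.

Let $(p_1,q_1)$ be the clocks at $t_1$. If both vanish, then $t_1=\theta$ and (6) holds. Otherwise both are positive, and one is eight times the other.

In that case, for every $s$ between $p_1$ and $q_1$, the registers hold a plan at level $s$ with equality. To see this, choose $m$ with $\sigma_{m+1}\le s\le\sigma_m$. Both clocks lie in $[\sigma_{m+1}/8,\,8\sigma_m]$. At both of them, $\chi_k=0$ for $k\ge m$ and $\chi_k=1$ for $k\le m-2$. The sums telescope to $R_m=\iota(c_m)$ and $R_{m+1}=\iota(c_{m+1})$.

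From $t_1$ to $\theta$, the strategy keeps the registers constant and moves $g,g'$ as follows. Both rules respect (5).

- If $q_1=8p_1$, let $\bar q:=\max(q,q_1/2)$, $g=-\bar q$, and $g'=p_1+4(q_1-\bar q)$. Then $g\le-4p_1\le-4p$, so Up holds. For $q\ge q_1/2$, Low holds by its second alternative. For $q\le q_1/2$, it holds because $g'\ge2q_1\ge4q$.
- If $p_1=8q_1$, let $\bar p:=\max(p,p_1/2)$, $g'=\bar p$, and $g=-q_1-4(p_1-\bar p)$. Then $g'\ge4q_1\ge4q$, so Low holds. For $p\ge p_1/2$, Up holds by its second alternative. For $p\le p_1/2$, it holds because $g\le-2p_1\le-4p$.

Both predicates therefore hold for $\mathbf w(\theta)$. After $\theta$, all governed vehicles sprint if $p(\theta)>0$, and crawl otherwise. At most one of $p(\theta),q(\theta)$ is positive, so (6) follows. ∎

### 5.2 From linear conditions to gaps

Passage times are bounded, since speeds are at least $1$. Let $\bar v:=(1+\kappa)/2$. We repeatedly use the following fact.

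*Steering.* Fix $t_0$ and $H$, and let $t$ be large enough. A vehicle that starts in $[-1,1]$ and moves arbitrarily until $t_0$ can then reach any position within $H$ of $\bar vt$ at any time within $H$ of $t$. Indeed, the constant speed required tends to $\bar v$ as $t\to\infty$.

In particular, we can *add a variable* to a timing game. Add a governed vehicle starting at $0$ with mark $\bar vt$, and let the variable be its passage time minus $t$. A strategy can give it any value in $[-H,H]$ after seeing all earlier passage times.

A *difference condition* uses only inequalities $X-X'\le c$ between passage times. A *gap* is a constraint $X-X'\notin(c-d,c+d)$, where $d>0$ and $X,X'$ are different passage-time variables. The constructions below do not depend on the initial positions.

**Lemma 4.** *Every timing game can be extended, by governed vehicles starting at $0$ and one more mark on vehicle $0$, to a game with a difference condition that is enforceable exactly when the original condition is.*

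*Proof.* After clearing denominators, each linear form in the condition is obtained from the passage times by repeated subtraction. For each subtraction $X=X'-X''$, add variables $X,Y$ and the equations $\kappa(Y-0)=X'-X''$ and $\kappa(Y-0)=X-0$. The condition becomes a difference condition together with a finite list of inequalities

$$\kappa(X_1-X_2)\ge X_3-X_4. \tag{8}$$

Let $H>0$ bound the original passage times and the absolute values of the correct new variables. Require $|X|\le H$ for every variable. Let $t_0$ be a time by which all marks introduced so far are passed in every play. It remains to enforce (8).

Take $t$ large. Give vehicle $0$ a mark at $\bar vt$, with passage time $\theta'$. For each inequality (8), add a governed *tester* with mark $\bar vt$ and passage time $T$. Put

$$E=t+X_1,\quad L=t+3H+X_3,\quad E'=t+X_2,\quad L'=t+3H+X_4,$$

so that $E<L$ and $E'<L'$. Replace (8) by the difference condition

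$$(\theta'\ge E'\ \text{ or }\ T\le E)\quad\text{and}\quad(\theta'\le L'\ \text{ or }\ T\ge L). \tag{9}$$

A vehicle at distance $\ell>0$ from its mark at time $s$ has *window* $[E_0,L_0]=[s+\ell/\kappa,\ s+\ell]$ of possible passage times. Its endpoints satisfy

$$\kappa E_0-L_0=(\kappa-1)s. \tag{10}$$

Conversely, any $E_0<L_0$ determine such a pair $(s,\ell)$. For large $t$, steering after $t_0$ attains every window used below. Notice that (8) says $\kappa E-L\ge\kappa E'-L'$.

Suppose that the original condition is enforceable. Follow its strategy, set the variables correctly, and steer each tester to the window $[E,L]$. At that moment, one of $\theta'\ge E'$ and $\theta'\le L'$ is certain. This is clear if vehicle $0$ has reached its new mark. Otherwise its window satisfies $\kappa E_0-L_0=\kappa E-L\ge\kappa E'-L'$, so $E_0\ge E'$ or $L_0\le L'$. If $\theta'\ge E'$ is certain, the tester crawls and $T=L$. If not, it sprints and $T=E$. Thus (9) holds.

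Conversely, suppose that a strategy enforces the new condition, but some play violates (8). By causality, changing that play after $t_0$ does not change the variables. Steer vehicle $0$ to the window $[E'-\varepsilon,L'+\varepsilon]$. For small $\varepsilon\in(0,1]$, by (10), it arrives at a time $s$ with $(\kappa-1)s>\kappa E-L$.

If vehicle $0$ now sprints, (9) forces $T\le E$. If it crawls, (9) forces $T\ge L$. The two plays agree until $s$, and $E<L$. So the tester has not reached its mark at $s$, and its window contains $[E,L]$. By (10), $(\kappa-1)s\le\kappa E-L$, a contradiction.

Hence (8) holds in every play, and the strategy restricted to the original vehicles enforces the original condition. ∎

**Lemma 5.** *By adding variables, every difference condition can be replaced by a conjunction of gaps without changing enforceability.*

*Proof.* Let all passage times lie in $[0,H]$ with $H>0$, and put the condition in conjunctive normal form. Consider a clause $\bigvee_{k=1}^m(X_k-X_k'\le c_k)$. Let $\Lambda:=4H+\max_k|c_k|$. Add variables $Z,Y_1,\dots,Y_m$. Require $4H\le Z\le4mH$ and, for each $k$,

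$$Y_k-X'_k\in\{0,\Lambda\},\qquad X_k-Y_k\le c_k,\qquad Z-Y_k+\Lambda-4kH\notin(-4H,3H).$$

If inequality $l$ of the clause holds, these constraints are met by $Z=4lH$, $Y_l=X'_l$, and $Y_k=X'_k+\Lambda$ for $k\ne l$. A strategy can choose these values after seeing the original passage times.

Conversely, given a solution, choose $k$ with $|Z-4kH|\le2H$. If $Y_k=X_k'+\Lambda$, the last expression lies in $[-3H,2H]$, which is forbidden. So $Y_k=X_k'$, and inequality $k$ holds.

Each new constraint confines a difference of two bounded passage times to a finite union of closed intervals. It is therefore a finite conjunction of gaps. ∎

### 5.3 From gaps to conflict areas

**Lemma 6.** *A timing game whose condition is a conjunction of gaps can be extended by governed vehicles to an intersection that has a winning strategy exactly when the condition is enforceable. Each area is shared by two vehicles, and the areas on each path are disjoint. Each new vehicle starts at $0$ or at the initial coordinate of an old vehicle.*

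*Proof.* One conflict area can impose a *precedence*: vehicle $j$ reaches $s$ no later than vehicle $j'$ reaches $s'$. Use the interval $(s-1,s)$ on the first path. On the second, use an interval starting at $s'$ that is so long that $j'$ cannot leave it before $j$ has reached $s$. There is then no collision in this area exactly when the precedence holds.

**Copies.** For each mark $s$ of a vehicle $j$, with passage time $X$, add two vehicles with the same initial coordinate as $j$. By a precedence, the *late copy* must reach $s$ no sooner than $j$. The *early copy* shares with $j$ an area that occupies $(-2,s)$ on its own path and $(s,s+1)$ on that of $j$. It starts inside this area, so it must reach $s$ no later than $j$. For the constant $X=0$, both copies start at $s=0$ and need no such areas.

In a collision-free play, for every $t\ge0$, the early copy reaches $s+t$ by time $X+t$, and the late copy reaches $s+\kappa t$ no sooner than $X+t$. Both bounds are attained if the copies imitate $j$ until time $X$, after which the early copy crawls and the late copy sprints.

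**Occupants.** Given $X$, $d>0$, and a large $t$, add an *occupant* starting at $0$, with two precedences:

- it reaches $\bar vt$ no later than the early copy reaches $s+t$;
- the late copy reaches $s+\kappa(t+d)$ no later than the occupant reaches $\bar vt+d$.

These use intervals on either side of $(\bar vt,\bar vt+d)$ on the occupant's path. They force the occupant to be in this middle interval throughout the period $(X+t,X+t+d)$. If the copies attain their bounds, it can be there during exactly this period, by steering to $\bar vt$ at time $X+t$ and then crawling.

For a gap $X-X'\notin(c-d,c+d)$, add occupants for $(X,d,t)$ and $(X',d,t+c)$. Let their middle intervals form one conflict area. The two periods are disjoint exactly when the gap holds. Treat the gaps in turn, each time taking $t$ so large that the new intervals on the copies' paths lie beyond all earlier ones. The areas on each path are then disjoint.

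Every collision-free play satisfies all gaps, so a winning strategy restricts to an enforcing one. Conversely, the causal motions described above extend an enforcing strategy to a winning one. ∎

*Proof of Theorem 4.* Apply Lemmas 4, 5, and 6 to the game of Lemma 3, choosing all constants rational. This gives one fixed intersection and a computable map from machine inputs to rational initial positions. By Theorem 1(b), Problem 1 has answer yes exactly when the machine does not halt. This proves $\Pi^0_1$-hardness. Membership in $\Pi^0_1$ follows from Theorem 1(c), since feasibility of each MILP is decidable. ∎

## 6. Conclusions

We have extended the first-order equivalence of [1] to feedback control under bounded disturbances and measurement noise. When every vehicle satisfies (2), uncertainty changes only the coefficients of the MILP, and the test remains exact. Otherwise, safety is characterized by an infinite sequence of MILPs. In general, no algorithm can select a member of this sequence that decides safety, even with one ungoverned vehicle.

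Theorem 4 concerns exact verification in the worst case. Its intersection is an arrangement of conflict areas in the sense of [1], and we do not claim that it has a realistic road layout. With a positive margin, Theorem 3 still gives a supervisor, although its MILP grows exponentially with the number of time steps when ungoverned vehicles are present. We have not treated higher-order dynamics or rear-end collisions.
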